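# Estimating Latent Class Models with Few Base Classes: A Quasi-Polynomial Algorithm and Statistical Query Lower Bounds

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

An equivalence set restricted latent class model (ESRLCM) lets groups of classes share their response probabilities on each item. Suppose there are $C$ classes, $J$ items with at most $m$ levels, and at most $s$ distinct response distributions, or base classes, per item. We estimate the joint distribution to total variation error $\varepsilon$ using $(Jm)^{O(s\log(eC/s))}\varepsilon^{-2}$ observations and arithmetic operations. The equivalence sets and response probabilities are unknown, and nothing is assumed about identifiability, separation or class sizes. The estimate can be sampled from, but is not itself a latent class model.

Among statistical query algorithms that work at every accuracy, our exponent of $J$ is optimal up to a factor $O(\log s)$ when $s\le\sqrt C$. For unrestricted models, such algorithms need an exponent of order at least $C^{2/3}$, improving the known bound $\sqrt C$.

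## 2 Introduction

A latent class model (LCM) describes a response vector $X=(X_1,\dots,X_J)$, with $X_j$ in a finite set $\mathcal X_j$, by the mixture

$$P(x)=\sum_{c=1}^C\pi_c\prod_{j=1}^J\theta_{cj}(x_j).\tag{1}$$

Bowers and Culpepper (2024) introduced the ESRLCM, in which each item partitions the classes into sets with a common $\theta_{cj}$. They gave conditions for generic identifiability when the partitions are fixed, and fitted the model by Markov chain Monte Carlo. Related models are fitted by penalized likelihood (Chen et al., 2017) or by refining an initial LCM fit (Xu et al., 2026). These methods come without a bound on the computation needed to reach a given accuracy. Since the partitions can be chosen in exponentially many ways, it is not clear whether unknown restrictions make estimation any easier.

Computational guarantees are known in two other settings. For unrestricted LCMs, Feldman et al. (2008) gave an algorithm with running time $(J/\varepsilon)^{O(C^3)}$. For binary items, Chen and Moitra (2019) improved the exponent to $O(C^2)$, and proved a statistical query lower bound with exponent of order $\sqrt C$. They also treated mixtures of subcubes, where every response probability is known to lie in $\{0,\frac12,1\}$, in time $C^{O(C^3)}J^{O(\log C)}\mathrm{poly}(1/\varepsilon)$. That algorithm relies on the known values to bound condition numbers. In an ESRLCM the values are unknown and may be arbitrarily close. Parameter recovery methods (Anandkumar et al., 2012; Gordon et al., 2024) assume rank or separation conditions.

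We show that the number $s$ of base classes controls the cost. Our contributions are as follows.

1. Among ESRLCMs with at most $s$ base classes per item, margins of order $2s\ln(eC/s)$ determine the distribution. A quantitative version holds with constants that do not depend on the response probabilities (Theorem 1).
2. Every such ESRLCM can be estimated in total variation with $(Jm)^{O(s\log(eC/s))}\varepsilon^{-2}$ observations and operations (Theorem 2). For bounded $s$ the exponent is $O(\log C)$, with no further factor depending on $C$. Taking $s=C$ gives $(Jm)^{O(C)}\varepsilon^{-2}$ for all LCMs. Unlike the estimates of Chen and Moitra, ours is not a mixture of product distributions.
3. For $s\le\sqrt C$, statistical query algorithms that work at every accuracy need an exponent $\Omega(s\log C/\log s)$. For unrestricted LCMs they need an exponent $\Omega(C^{2/3})$ (Theorem 4). The second bound comes from a construction on real algebraic curves.

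Section 3 defines the model class and Section 4 studies its margins. Section 5 presents the estimator, and Section 6 the lower bounds. Proofs are in the appendices.

## 3 Equivalence Set Restrictions

Throughout, $J\ge2$, $|\mathcal X_j|\le m$ with $m\ge 2$, and $2\le s\le C$.

**Definition 1.** The *base classes* of item $j$ are the distinct vectors among $\theta_{1j},\dots,\theta_{Cj}$. The *base class matrix* $\boldsymbol B$ records which base class each class has on each item. Let $\mathcal M(C,s)$ be the set of distributions (1) in which every item has at most $s$ base classes. Put

$$D=\lfloor s\ln(eC/s)\rfloor,\qquad N=(1+Jm)^D.$$

Note that $D\ge\ln C$, and that $\mathcal M(C,C)$ contains every LCM with at most $C$ classes.

**Example 1.** A restricted latent attribute model with $K$ binary attributes has $C=2^K$. If each row of its $\boldsymbol Q$-matrix has at most $L$ ones, then $s\le2^L$ and $D=O(2^LK)$. The DINA model has $s=2$ and $D=O(K)$ for every $\boldsymbol Q$-matrix.

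For a set $A$ of items, write $\mathcal X_A=\prod_{j\in A}\mathcal X_j$ and $P_{c,A}=\bigotimes_{j\in A}\theta_{cj}$. For functions on $\mathcal X_A$, let $\|u\|_1=\sum_x|u(x)|$. Total variation distance is half the $\ell_1$ distance. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the operator norm of a matrix.

**Definition 2.** A *cell of $A$* is an event $\{X_S=x_S\}$ with $S\subseteq A$ and $|S|\le D$. This includes the sure event, where $S=\emptyset$. Any set of items has at most $N$ cells.

## 4 Identifiability from Low Order Margins

**Theorem 1 (Margin inequality).** *Suppose every item has at most $s$ base classes. For $\mu\in\mathbb R^C$, let $U_A=\sum_c\mu_cP_{c,A}$. Then for every set $A$ of items,*

$$\|U_A\|_1\le\sum_{S\subseteq A,\ |S|\le D}2^{|S|}\,\|U_S\|_1 .$$

*Proof.* See Appendix A. ∎

Write $U(\omega)=\sum_c\mu_cP_c(\omega)$, where $P_c(\omega)$ is the probability of the cell $\omega$ in class $c$. Theorem 1 and the Cauchy–Schwarz inequality give

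$$\|U_A\|_1\le2^D\sqrt N\,\Big(\sum_{\omega\text{ a cell of }A}U(\omega)^2\Big)^{1/2}.\tag{2}$$

Chen and Moitra (2019) proved inequalities of this type, with order $O(C)$ for general binary items and order $O(\log C)$ for subcubes. Our proof repeatedly removes the most common base class. The same greedy count appears in the classical bound on the Davenport constant (see Alford et al., 1994).

**Corollary 1.** *Two members of $\mathcal M(C,s)$ that agree on all margins of order at most $2s\ln(eC/s)$ are equal. Conversely, let $k=(s-1)\lfloor\log_sC\rfloor$. For $J\ge k$ binary items, there are two distinct members that agree on all margins of order less than $k$.*

In particular, the identifiability theorem of Bowers and Culpepper (2024, Theorem 2) remains true when only margins of order $2s\ln(eC/s)$ are observed. That theorem uses a tripartition of the items, following Allman et al. (2009). When the tripartition is known, a standard tensor decomposition recovers the restrictions from low order margins.

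**Corollary 2 (Recovery of restrictions).** *Let $P\in\mathcal M(C,s)$, and let $C$, $s$ and a tripartition $\mathcal J_1,\mathcal J_2,\mathcal J_3$ of the items be given. Suppose that for a given $\gamma\in(0,1)$:*

1. *$\|\sum_c\mu_cP_{c,\mathcal J_i}\|_1\ge\gamma|\mu|$ for $i=1,2$ and all $\mu\in\mathbb R^C$;*
2. *any two classes differ on some item of $\mathcal J_3$;*
3. *every $\pi_c\ge\gamma$, and distinct base classes of an item differ by at least $\gamma$ in some entry.*

*Then $\boldsymbol B$ can be recovered up to relabeling, with high probability, using $(Jm)^{O(D)}\gamma^{-O(1)}$ observations and operations.*

Both corollaries are proved in Appendix A. Under the conditions of Bowers and Culpepper, the hypotheses of Corollary 2 hold with some $\gamma>0$ for almost all parameters. The next section needs none of these hypotheses.

## 5 Estimation

We count real arithmetic operations and uniform random draws. A singular value decomposition is charged a cost polynomial in the size of the matrix.

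**Theorem 2 (Estimation).** *There is a randomized algorithm with the following property. Given $C$, $s$, $\varepsilon\in(0,\frac12]$ and independent observations from any $P\in\mathcal M(C,s)$, it uses at most*

$$(Jm)^{O(s\log(eC/s))}\,\varepsilon^{-2}$$

*observations and operations. With probability at least $9/10$, it returns a distribution $\hat P$ within total variation distance $\varepsilon$ of $P$.*

*In that event, a draw from $\hat P$ takes expected time $J^{O(\log C)}\mathrm{poly}(m)$. The value $\hat P(x)$ can be computed in time $\mathrm{poly}(J,C,m)$, up to a normalizing constant that does not depend on $x$. All implied constants are absolute.*

*Proof.* See Appendix B. ∎

The algorithm replaces each block of items by at most $C$ features.

**Definition 3.** A *$\Lambda$-sketch* of a set $I$ of items is a distribution $\nu$ on $\mathcal X_I$ together with a map $\phi:\mathcal X_I\to\mathbb R^r$, such that

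$$|\phi(x)|\le1\ \text{ for all }x,\qquad G:=\mathbb E_\nu[\phi\phi^\top]\succeq\Lambda^{-1}\mathrm{Id}.$$

Its *space* is $V=\{\nu\,\langle b,\phi\rangle:b\in\mathbb R^r\}$, a space of functions on $\mathcal X_I$. The sketch is *balanced* if $r\le C$ and one can take $\Lambda=8C$.

**Process 1.** Place the items at the leaves of a binary tree of height $H=\lceil\log_2J\rceil$. Identify each node with the set $I$ of items below it. Starting from the leaves, do the following at each node.

1. **Form.** At a leaf, let $\nu$ be uniform and let $\phi(x)$ be the indicator vector of $x$. At any other node, take $(\nu,\phi)=(\nu_L\otimes\nu_R,\ \phi_L\otimes\phi_R)$ from the sketches of the two children.
2. **Estimate.** Let $M$ be the matrix with columns $\mathbb E_P[\phi(X_I)\mathbb 1_\omega]$, where $\omega$ ranges over the cells of the complement $I^c$. Estimate $M$ from fresh observations and $G$ by simulation from $\nu$. Put $Y=\hat G^{-1}\hat M$.
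3. **Compress** (except at the root). Let the columns of $O$ be the leading $\min(r,C)$ left singular vectors of $Y$. Replace $\phi$ by $O^\top\phi$.
4. **Balance** (except at the root). Use Lemma 3 to obtain a balanced sketch with the same space.

At the root the only cell is the sure event, so $Y$ is a vector. Return $\hat P\propto\nu\,\max\{\langle Y,\phi\rangle,0\}$.

**Remark 1.** Two features remove the need for a condition number. First, Theorem 1 shows that the directions discarded in step 3 have little effect on the full table, even if the data cannot resolve them. Second, balancing keeps the $\ell_1$ norm of the projection onto each space below $\sqrt{8C}$. Errors therefore grow by a factor $O(C)$ per level, and by $J^{O(\log C)}$ in total.

Density estimation by tensor sketching is due to Hur et al. (2023) and Peng et al. (2023), whose guarantees depend on conditioning. Liu and Moitra (2025) learn low rank distributions without conditioning assumptions, but use conditional queries. Step 4 is a change of density in the manner of Lewis (1978), Forster (2002) and Cohen and Peng (2015).

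## 6 Lower Bounds

A *statistical query algorithm* (Kearns, 1998) sees the data only through queries. It adaptively chooses $q$ functions $f$ with values in $[-1,1]$. For each, it receives some number within a tolerance $\tau$ of $\mathbb E_Pf$. Process 1 is such an algorithm, with $q=(Jm)^{O(D)}$ and $1/\tau=(Jm)^{O(D)}/\varepsilon$.

In this section items take values $\pm1$. For $0<\eta\le1$, a *noisy parity* on $k$ items is the distribution $2^{-k}(1+\eta x_1\cdots x_k)$. All of its proper margins are uniform.

**Theorem 3.** *The class $\mathcal M(C,s)$ contains a noisy parity on $k$ items in each of the following cases.*

1. *$2\le s\le\sqrt C$, for some $k\ge s\log C/(12\log s)$ and some $\eta\ge11^{-k}$.*
2. *$s=C\ge6$, for $k=\lfloor(C/6)^{2/3}\rfloor$ and some $\eta>0$ depending only on $C$.*

*Proof.* See Appendix C. ∎

Chen and Moitra (2019) constructed a noisy parity with $k$ of order $\sqrt C$, and left the correct order open. Part 2 shows that $\sqrt C$ is not the answer. Part 1 uses a block of the same quadratic size as theirs, and takes products of blocks while keeping the number of base classes fixed.

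**Theorem 4.** *Let $C,s,k,\eta$ be as in either part of Theorem 3, and let $J\ge k$. Suppose a statistical query algorithm estimates every $P\in\mathcal M(C,s)$ on $J$ binary items to total variation error less than $\eta/4$, with probability at least $1/2$. Then*

$$q/\tau^2\ge\tfrac12\tbinom Jk-1.$$

*Proof.* See Appendix C. ∎

Suppose that an algorithm works for all $J$ and $\varepsilon$, with $q$ and $1/\tau$ at most $F(C,s,\varepsilon)J^a$ for an arbitrary function $F$. Theorem 4 forces $a\ge k/3$. The best possible exponent $a$ therefore satisfies the following bounds.

| Base classes per item | Lower bound | Upper bound |
|---|---|---|
| $s$ bounded | $\Omega(\log C)$ | $O(\log C)$ |
| $s\le\sqrt C$ | $\Omega(s\log C/\log s)$ | $O(s\log C)$ |
| unrestricted | $\Omega(C^{2/3})$ | $O(C)$ |

The lower bound in the first row is classical (Blum et al., 1994).

**Remark 2.** The models built for part 1 with $s\ge3$ have all response probabilities in $[\frac14,\frac34]$. Distinct base classes are at least $1/(2s)$ apart. The lower bound therefore persists when base classes are separated on the scale that the repelled beta prior of Bowers and Culpepper encourages.

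## 7 Concluding Remarks

Equivalence set restrictions reduce the cost of estimation even when they are unknown and the parameters are not identified. For statistical query algorithms that work at every accuracy, bounding the number of base classes lowers the optimal exponent from at least order $C^{2/3}$ to order $\log C$.

Several questions remain. Our bounds differ by a factor $\log s$ for $s\le\sqrt C$, and the unrestricted exponent lies somewhere between $C^{2/3}$ and $C$. The lower bounds concern statistical query algorithms, at an accuracy that may be very small in terms of $C$. Our bound on the sample size is as large as our bound on the running time. Finally, we recover $\boldsymbol B$ itself only under the hypotheses of Corollary 2.

## A Identifiability from Low Order Margins

### A.1 Proof of Theorem 1

Let $t(n)$ be the number of iterations of the map $n\mapsto n-\lceil n/s\rceil$ needed to reach zero from $n$. The map is nondecreasing, so $t$ is nondecreasing. Starting from $C$, the value is at most $s$ after $\lceil s\ln(C/s)\rceil$ iterations, and at most $s$ more iterations reach zero. Hence $t(C)-1\le D$.

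Let $n$ be the number of nonzero entries of $\mu$. We prove the inequality with $t(n)-1$ in place of $D$, by induction on $n$. The case $n=0$ is trivial.

For $n\ge1$ and each item $j$, let $a_j$ be a most frequent value of $\theta_{cj}$ among the classes with $\mu_c\ne0$. For $x\in\mathcal X_j$, define new weights

$$\mu^{jx}_c=\mu_c\big(\theta_{cj}(x)-a_j(x)\big),$$

and let $U^{jx}$ be the corresponding combination of classes. At most $n-\lceil n/s\rceil$ of these weights are nonzero.

Write $A_{>j}$ for the items of $A$ after $j$. Telescoping gives

$$P_{c,A}=\bigotimes_{j\in A}a_j+\sum_{j\in A}\Big(\bigotimes_{i\in A,\,i<j}a_i\Big)\otimes(\theta_{cj}-a_j)\otimes P_{c,A_{>j}}.$$

Multiply by $\mu_c$ and sum over $c$. Each $a_i$ is a probability vector, so

$$\|U_A\|_1\le|U_\emptyset|+\sum_{j\in A}\sum_{x\in\mathcal X_j}\|U^{jx}_{A_{>j}}\|_1 .$$

By induction, $\|U^{jx}_{A_{>j}}\|_1\le\sum_{S'}2^{|S'|}\|U^{jx}_{S'}\|_1$, where $S'\subseteq A_{>j}$ and $|S'|\le t(n)-2$. Marginalization does not increase the $\ell_1$ norm, so

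$$\sum_x\|U^{jx}_{S'}\|_1=\|U_{\{j\}\cup S'}-a_j\otimes U_{S'}\|_1\le2\|U_{\{j\}\cup S'}\|_1 .$$

Each nonempty $S\subseteq A$ with $|S|\le t(n)-1$ arises exactly once as $\{j\}\cup S'$. This completes the induction. ∎

### A.2 Proof of Corollary 1

The difference of two members of $\mathcal M(C,s)$ is a signed combination of $2C$ classes, with at most $2s$ base classes per item. Theorem 1 gives the first claim.

For the converse, code responses as $\pm1$. A class with item means $t_1,\dots,t_d$ has density $\prod_j(1+t_jx_j)$ relative to the uniform distribution. Put $F_t(x)=\prod_{j=1}^d(1+tx_j)$.

For distinct $t_0,\dots,t_d\in[-1,1]$, let $\lambda_i=\prod_{i'\ne i}(t_i-t_{i'})^{-1}$. The divided difference $\sum_i\lambda_it_i^a$ equals $0$ for $0\le a<d$ and equals $1$ for $a=d$. Therefore

$$\sum_{i=0}^d\lambda_iF_{t_i}(x)=x_1\cdots x_d.\tag{3}$$

Take $d=s-1$, and multiply $\lfloor\log_sC\rfloor$ copies of (3) on disjoint blocks of items. This writes $x_1\cdots x_k$ as a signed combination of at most $C$ classes, with at most $s$ base classes per item. Any other items are taken to be uniform.

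The coefficients sum to zero. Normalizing the positive and negative parts gives two members of $\mathcal M(C,s)$ whose difference is a nonzero multiple of $x_1\cdots x_k$. They agree on all margins of order less than $k$. ∎

### A.3 Proof of Corollary 2

We use Theorem 2.3 of Bhaskara et al. (2014). Let $T=\sum_cu_c\otimes v_c\otimes w_c$. Suppose that the matrices $[u_c]$ and $[v_c]$ have full column rank, that the directions of the $w_c$ are pairwise separated, and that all the vectors are bounded. Then a randomized polynomial time algorithm recovers each rank one term to any prescribed accuracy from a perturbation of $T$. The admissible perturbation is inverse polynomial in the dimensions, condition numbers, norms, inverse separation and inverse accuracy.

Let $u^{(i)}_c=(P_c(\omega))_\omega$, indexed by the cells of $\mathcal J_i$, and put

$$T=\sum_c u^{(1)}_c\otimes u^{(2)}_c\otimes\pi_cu^{(3)}_c .$$

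The entries of $T$ are probabilities of observable events, so sample frequencies estimate them. Each $u^{(i)}_c$ has entries in $[0,1]$, entry $1$ at the sure event, and norm at most $\sqrt N$.

By (2) and condition 1, the first two factor matrices have smallest singular value at least $\gamma/(2^D\sqrt N)$. By conditions 2 and 3, any two of the vectors $u^{(3)}_c$ differ by at least $\gamma$ in some entry. Both have entry $1$ at the sure event, so their unit directions are at least $\gamma/(2\sqrt N)$ apart.

The cited theorem therefore applies at the stated cost. The $c$th rank one term contains $\pi_c$ and every $\pi_c\theta_{cj}(x)$ among its entries. Estimate the $\theta_{cj}(x)$ to within $\gamma/5$. On each item, group two classes together when their estimates differ by less than $\gamma/2$ in every entry. This recovers $\boldsymbol B$. ∎

## B Estimation

### B.1 Sketches

Let $(\nu,\phi)$ be a $\Lambda$-sketch of $I$. Since $\operatorname{tr}G\le1$, we have $r\le\Lambda$, and

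$$\|\nu\langle b,\phi\rangle\|_1\le(b^\top Gb)^{1/2}\le|b|.\tag{4}$$

For a function $u$ on $\mathcal X_I$, define

$$\Pi u=\nu\,\Big\langle G^{-1}\sum_xu(x)\phi(x),\ \phi\Big\rangle .$$

This is a projection onto the space $V$. By the first inequality in (4),

$$\|\Pi u\|_1\le\sum_x|u(x)|\,\big(\phi(x)^\top G^{-1}\phi(x)\big)^{1/2}\le\sqrt\Lambda\,\|u\|_1 .\tag{5}$$

We let $\Pi$ act on functions of all the items through the coordinates in $I$. The bound (5) still holds. The *error* of the sketch is $\|P-\Pi P\|_1$. Put $\kappa=\sqrt{8C}$, which bounds the norm of $\Pi$ for a balanced sketch.

**Lemma 1 (Forming).** *At a leaf, step 1 gives an $m$-sketch with error zero. At any other node, suppose the children have balanced sketches with errors $e_L$ and $e_R$. Then step 1 gives a $64C^2$-sketch with error at most $e_L+\kappa e_R$.*

*Proof.* At a leaf, $G=\mathrm{Id}/|\mathcal X_j|$ and $\Pi$ is the identity. At any other node, $G=G_L\otimes G_R$ and $\Pi=\Pi_L\Pi_R$. The bound follows from (5) and

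$$P-\Pi P=(P-\Pi_LP)+\Pi_L(P-\Pi_RP).\qquad∎$$

**Lemma 2 (Compressing).** *Let $(\nu,\phi)$ be a $\Lambda$-sketch with error $e_0$, and suppose $\|Y-G^{-1}M\|\le\delta$. Then $(\nu,O^\top\phi)$ is a $\Lambda$-sketch of dimension at most $C$. If $V'$ is its space, there is a function $P'\in V'\otimes\mathbb R^{\mathcal X_{I^c}}$ with*

$$\|P-P'\|_1\le e_0+\Lambda\,2^{D+1}\sqrt N\,\delta .$$

*Proof.* The first claim holds because $O$ has orthonormal columns.

For $x\in\mathcal X_I$ and $y\in\mathcal X_{I^c}$, conditional independence gives $\Pi P(x,y)=\nu(x)\langle b(y),\phi(x)\rangle$, where

$$b(y)=\sum_cg_c\,P_{c,I^c}(y),\qquad g_c=\pi_c\,G^{-1}\,\mathbb E_{P_{c,I}}[\phi].$$

The column of $G^{-1}M$ at the cell $\omega$ is $\sum_cg_cP_c(\omega)$. Thus $G^{-1}M$ has rank at most $C$, and every discarded singular value of $Y$ is at most $\delta$.

Let $z$ be a unit vector orthogonal to the columns of $O$. Then $|z^\top G^{-1}M|\le|z^\top Y|+\delta\le2\delta$. Applying (2) with $A=I^c$ and $\mu_c=\langle z,g_c\rangle$ gives

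$$\sum_y|\langle z,b(y)\rangle|\le2^{D+1}\sqrt N\,\delta .$$

Sum this over an orthonormal basis of such vectors $z$, of which there are at most $\Lambda$. We obtain

$$\sum_y|b(y)-OO^\top b(y)|\le\Lambda2^{D+1}\sqrt N\delta.$$

Set $P'(x,y)=\nu(x)\langle O^\top b(y),O^\top\phi(x)\rangle$. By (4), the last display also bounds $\|\Pi P-P'\|_1$. ∎

### B.2 Balancing

Let $(\nu,\psi)$ be a $\Lambda$-sketch of dimension $r\le C$. For an invertible $r\times r$ matrix $W$, put

$$Z(W)=\mathbb E_\nu|W\psi|,\qquad\nu_W=\frac{\nu\,|W\psi|}{Z(W)},\qquad\phi_W=\frac{W\psi}{|W\psi|},$$

with $\phi_W=0$ where $\psi=0$. Let $G_W=\mathbb E_{\nu_W}[\phi_W\phi_W^\top]$.

**Lemma 3 (Balancing).**

1. *For every invertible $W$, the pair $(\nu_W,\phi_W)$ has the same space as $(\nu,\psi)$. A draw from $\nu_W$ takes at most $\Lambda$ draws from $\nu$ in expectation.*
2. *A matrix $W$ with $G_W\succeq\mathrm{Id}/(8r)$ can be found in at most $4r\ln\Lambda+1$ rounds. Each round needs one estimate of the current $G_W$ with operator norm error at most $1/(16r)$.*

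*Proof.* The spaces agree because $\nu_W\langle b,\phi_W\rangle=\nu\langle W^\top b,\psi\rangle/Z(W)$.

Let $z$ be a leading right singular vector of $W$. Then $|W\psi|\ge\|W\|\,|\langle z,\psi\rangle|\ge\|W\|\langle z,\psi\rangle^2$. Taking expectations gives

$$Z(W)\ge\|W\|/\Lambda.\tag{6}$$

To sample $\nu_W$, draw $x$ from $\nu$ and accept it with probability $|W\psi(x)|/\|W\|$. By (6), each trial is accepted with probability at least $1/\Lambda$.

For part 2, start at $W=\mathrm{Id}$. Stop if the estimate of $G_W$ has smallest eigenvalue at least $3/(16r)$, since then $G_W\succeq\mathrm{Id}/(8r)$. Otherwise the corresponding unit eigenvector $z$ satisfies $z^\top G_Wz\le1/(4r)$. Replace $W$ by $W'=(\mathrm{Id}+zz^\top)W$. The determinant doubles, while

$$\frac{Z(W')}{Z(W)}=\mathbb E_{\nu_W}\sqrt{1+3\langle z,\phi_W\rangle^2}\le1+\frac3{8r}.$$

The quantity $|\det W|/Z(W)^r$ therefore grows by a factor of at least $2e^{-3/8}>4/3$. It starts at $1$ or more, and by (6) it never exceeds $\Lambda^r$. So there are at most $r\ln\Lambda/\ln(4/3)\le4r\ln\Lambda$ replacements. ∎

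### B.3 Proof of Theorem 2

Put $\Lambda_*=\max(m,64C^2)$, and define

$$\xi=\frac{\varepsilon}{3(13C)^H},\qquad\delta=\frac{\xi}{\Lambda_*2^{D+1}\sqrt N},\qquad\rho=\frac{\delta}{4\Lambda_*^3\sqrt N}.$$

Since $D\ge\ln C$, we have $1/\rho\le(Jm)^{O(D)}/\varepsilon$.

In step 2, we estimate every entry of $G$ and $M$ to within $\rho$. In step 4, we estimate every entry of $G_W$ to within $1/(16C^2)$. Assume for now that all these estimates are accurate.

*Accuracy of $Y$.* We have

$$\|\hat G-G\|\le\Lambda_*\rho,\qquad\|\hat M-M\|\le\sqrt{\Lambda_*N}\,\rho,\qquad\|M\|\le\sqrt N.$$

The first bound gives $\|\hat G^{-1}\|\le2\Lambda_*$. Hence

$$\|Y-G^{-1}M\|\le\|\hat G^{-1}\|\big(\|\hat M-M\|+\|\hat G-G\|\,\|G^{-1}\|\,\|M\|\big)\le4\Lambda_*^3\sqrt N\rho=\delta .$$

*Propagation of error.* Consider a node other than the root, whose sketch has error $e_0$ after step 1. Let $\Pi'$ be the projection of its final, balanced sketch. By Lemma 3, $\Pi'$ fixes the function $P'$ of Lemma 2. Therefore

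$$\|P-\Pi'P\|_1=\|(\mathrm{Id}-\Pi')(P-P')\|_1\le(1+\kappa)(e_0+\xi).$$

Let $e_h$ be the largest final error among such nodes of height at most $h$. At leaves, $e_0=0$ by Lemma 1, so the final error is at most $(1+\kappa)\xi$. For $h\ge1$, Lemma 1 gives

$$e_h\le(1+\kappa)^2e_{h-1}+(1+\kappa)\xi .$$

By induction, the final error at height $h$ is at most $2(1+\kappa)^{2h+1}\xi$. Also $(1+\kappa)^2\le13C$, because $\kappa\ge4$. The sketch formed at the root thus has error at most $2(13C)^H\xi$.

At the root, $\Pi P=\nu\langle G^{-1}M,\phi\rangle$. By (4), the function $\tilde P=\nu\langle Y,\phi\rangle$ satisfies

$$\|\tilde P-P\|_1\le2(13C)^H\xi+\delta\le\varepsilon .$$

Since $P\ge0$, taking the positive part of $\tilde P$ does not increase this distance. The positive part has total mass within $\varepsilon$ of one, so normalizing it moves it by at most $\varepsilon$ in $\ell_1$. Hence $\|\hat P-P\|_1\le2\varepsilon$, which is the required accuracy.

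*Sampling and evaluation.* Every feature map can be evaluated recursively in time $\mathrm{poly}(J,C,m)$.

By Lemma 3, a draw at a leaf takes at most $m$ trials in expectation. A draw at a higher node takes at most $64C^2$ trials in expectation, each with one draw from each child. The expected cost of a draw anywhere in the tree is therefore at most

$$(128C^2)^H\,\mathrm{poly}(J,C,m)=J^{O(\log C)}\mathrm{poly}(m).$$

To sample $\hat P$, draw $x$ from the root distribution $\nu$ and accept it with probability $\max\{\langle Y,\phi(x)\rangle,0\}/|Y|$. We have $|Y|\le64C^2+1$, and the positive part of $\tilde P$ has mass at least $1/2$. So $O(C^2)$ trials suffice in expectation.

Up to a constant, $\hat P(x)$ is the product of $\max\{\langle Y,\phi(x)\rangle,0\}$ and the factors $|W\psi(x)|$ from all the other nodes. This gives the claim about evaluation.

*Cost and probability of success.* The run estimates $(Jm)^{O(D)}$ entries, and this number does not depend on $\varepsilon$. Each estimate is an average of variables in $[-1,1]$ that are independent given the earlier steps. By Hoeffding's inequality, $O(\rho^{-2}D\log(Jm))$ terms per average make all the estimates accurate with probability at least $19/20$.

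The expected work up to the first inaccurate estimate, if there is one, is at most $(Jm)^{O(D)}\varepsilon^{-2}$. Stop the run at twenty times this bound. By Markov's inequality, this adds at most $1/20$ to the probability of failure. ∎

## C Lower Bounds

Densities in this appendix are relative to the uniform distribution.

### C.1 Proof of Theorem 3, part 1

For $s=2$, take $k=\lfloor\log_2C\rfloor+1$. Use the $2^{k-1}$ point masses at the vectors with $x_1\cdots x_k=1$. This gives $\eta=1$.

For $s\ge3$, let $d$ be the largest even integer below $s$. Then $d\ge2$ and $d\ge s/2$. Use (3) with $t_i=i/d-1/2$. These $d+1\le s$ values include zero and are closed under negation. The coefficients satisfy

$$L:=\sum_i|\lambda_i|=\frac{(2d)^d}{d!}\le(2e)^d.$$

Put $\eta_0=2^{-d}/L\ge11^{-d}$. For $\sigma=\pm1$, equation (3) gives

$$1+\sigma\eta_0\,x_1\cdots x_d=\sum_{i=0}^d\frac{|\lambda_i|}L\Big(1+\sigma\,\mathrm{sign}(\lambda_i)\,2^{-d}F_{t_i}\Big).$$

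The function $1+2^{-d}F_t$ is a positive combination of two classes. By telescoping,

$$1-2^{-d}F_t=\sum_{a=1}^d2^{-a}(1-tx_a)\prod_{j<a}(1+tx_j)$$

is a positive combination of $d$ classes. So for either sign $\sigma$, the density $1+\sigma\eta_0x_1\cdots x_d$ is an LCM with at most $d(d+1)\le s^2$ classes. All its item means lie in $\{t_0,\dots,t_d\}$.

Let $r=\lfloor\log(2C)/\log(2s^2)\rfloor$, which is at least one. Multiply $r$ of these densities on disjoint blocks of items, with signs $\sigma_1,\dots,\sigma_r$. Then average over all choices of signs with $\sigma_1\cdots\sigma_r=1$. The result is $1+\eta_0^r\,x_1\cdots x_k$, with $k=rd$.

This mixture has at most $2^{r-1}s^{2r}\le C$ classes and at most $s$ base classes per item. Finally, $\eta_0^r\ge11^{-k}$ and $k\ge s\log C/(12\log s)$. ∎

### C.2 Proof of Theorem 3, part 2

We construct a noisy parity on $k\ge1$ items with at most $6k^{3/2}$ classes. The classes will be points of a real algebraic curve.

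We use two classical facts. A smooth complex projective plane curve of degree $g$ is irreducible and has genus $g_*=(g-1)(g-2)/2$. Moreover, for all but finitely many of its points $p$, a rational function whose only possible pole is at $p$, of order at most $g_*$, is constant. The exceptions are the Weierstrass points (Farkas and Kra, 1992, Section III.5).

*The curve.* Let $g=\lceil\sqrt{2k}\rceil+2$, so that $g_*\ge k$. Among real forms of degree $g$, those defining a smooth curve are dense. Those whose curve meets a fixed real line in $g$ distinct real points form a nonempty open set. Choose a curve $\Gamma$ with both properties.

The real lines meeting $\Gamma$ in $g$ distinct real points form an open set. We may therefore choose a real point $p\in\Gamma$ that is not a Weierstrass point, together with $k$ distinct such lines through $p$. Each of these lines meets $\Gamma$ transversally. Let $\ell_1,\dots,\ell_k$ be real linear forms defining them.

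Let $\Gamma^\circ$ be the set of real points of $\Gamma$ on none of these lines, and fix $y_0\in\Gamma^\circ$. Choose a real linear form $\ell_0$ that vanishes at $y_0$ but not at $p$. Define functions on $\Gamma^\circ$ by

$$t_j=\ell_0/\ell_j,\qquad j=1,\dots,k.$$

Let $\mathcal H$ be the space of real forms of degree $k$, modulo the equation of $\Gamma$. Its dimension is

$$\sum_{i=0}^k\min(i+1,g)\le gk+1\le6k^{3/2}.$$

For $F\in\mathcal H$, let $f_F=F/(\ell_1\cdots\ell_k)$, a rational function on $\Gamma$.

*Claim: if $f_F\ge0$ on $\Gamma^\circ$, then $f_F$ is constant.* Any two of the lines meet only at $p$. Hence every pole of $f_F$ other than $p$ is a simple pole at a smooth real point of $\Gamma$. The function would change sign along the real curve at such a pole, so there are none. At $p$, each $\ell_j$ vanishes to order one, so the pole there has order at most $k\le g_*$. Since $p$ is not a Weierstrass point, $f_F$ is constant.

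*Positive weights.* For $y\in\Gamma^\circ$, let $\mathrm{ev}_y\in\mathcal H^*$ be the functional $F\mapsto f_F(y)$. Let $\mathcal K$ be the convex cone generated by these functionals.

We show that $\mathrm{ev}_{y_0}$ is an interior point of $\mathcal K$. Otherwise a supporting hyperplane gives a nonzero $F\in\mathcal H$ with $f_F\ge0$ on $\Gamma^\circ$ and $f_F(y_0)=0$. By the claim, $F$ vanishes on $\Gamma$. Then $F=0$ in $\mathcal H$, a contradiction.

Fix homogeneous coordinates for $p$ with $\ell_0(p)=1$. As $p\in\Gamma$, the map $F\mapsto F(p)$ is a functional on $\mathcal H$. For small $\eta_1>0$, the functional $F\mapsto f_F(y_0)+\eta_1F(p)$ lies in $\mathcal K$. By Carathéodory's theorem for cones, there are at most $\dim\mathcal H$ points $y_c\in\Gamma^\circ$ and weights $\pi_c>0$ such that

$$\sum_c\pi_cf_F(y_c)=f_F(y_0)+\eta_1F(p)\qquad\text{for all }F\in\mathcal H.\tag{7}$$

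*The mixture.* For $S\subseteq\{1,\dots,k\}$, take $F=\ell_0^{|S|}\prod_{j\notin S}\ell_j$, so that $f_F=\prod_{j\in S}t_j$. The value $f_F(y_0)$ is one if $S$ is empty and zero otherwise. The value $F(p)$ is one if $|S|=k$ and zero otherwise. So (7) gives

$$\sum_c\pi_c\prod_{j\in S}t_j(y_c)=\begin{cases}1&S=\emptyset,\\0&0<|S|<k,\\\eta_1&|S|=k.\end{cases}$$

Choose $\alpha>0$ so that every $|\alpha t_j(y_c)|\le1$. Give class $c$ the weight $\pi_c$ and the item means $\alpha t_j(y_c)$. The density of this LCM is

$$\sum_c\pi_c\prod_{j=1}^k\big(1+\alpha t_j(y_c)x_j\big)=1+\alpha^k\eta_1\,x_1\cdots x_k .$$

For $k=\lfloor(C/6)^{2/3}\rfloor$, it has at most $C$ classes. ∎

### C.3 Proof of Theorem 4

The argument is the standard one for parities (Blum et al., 1994; Kearns, 1998). For each set $S$ of $k$ items, let $P^S$ have density $1+\eta\prod_{j\in S}x_j$. The items outside $S$ are uniform in every class, so $P^S\in\mathcal M(C,s)$. Distinct $P^S$ are at total variation distance $\eta/2$.

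Let the oracle answer a query $f$ with its mean under the uniform distribution whenever that answer is within tolerance. Otherwise let it answer exactly.

Under $P^S$, the mean of $f$ differs from its uniform mean by $\eta\hat f(S)$, where $\hat f(S)$ is a Fourier coefficient of $f$. By Parseval's identity, this difference exceeds $\tau$ in absolute value for at most $\tau^{-2}$ sets $S$.

Fix the random choices of the algorithm, and consider the run in which every answer is the uniform mean. This is the actual run for all but at most $q/\tau^2$ sets $S$. Its output is at distance less than $\eta/4$ from at most one $P^S$. The algorithm therefore succeeds for at most $q/\tau^2+1$ of the $\binom Jk$ sets. Averaging over its random choices gives $q/\tau^2+1\ge\frac12\binom Jk$. ∎
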